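\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{assume}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{On the Convergence Rate of Stochastic Mirror Descent\\ without Weak Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and He (2018) proved that Stochastic Mirror Descent (SMD) reaches Bregman stationarity at the rate $O(1/\sqrt N)$ when the objective is weakly convex relative to the distance generating function. We remove the weak convexity hypothesis. We define a stationarity measure that needs no curvature assumption and that dominates theirs on relatively weakly convex problems. A restarted SMD, which draws one sample per step at a random point of a segment, drives this measure to zero at the optimal rate $O(1/\sqrt N)$. The result holds for constrained composite problems, for every norm, and for every continuously differentiable, strongly convex distance generating function. Lipschitz continuity can be relaxed to relative continuity at the same time. This costs at most a factor $\sqrt{\log N}$, and only a constant factor for objectives of polynomial growth, such as the training loss of a ReLU network.
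\end{abstract}

\section{Introduction}

We study the stochastic composite problem
\begin{equation}\label{eq:obj}
\min_{x\in X}\;T(x):=f(x)+r(x).
\end{equation}
Here $X$ is a nonempty closed convex set in a finite-dimensional space with norm $\|\cdot\|$, and $r$ is a known convex regularizer. The function $f$ is nonsmooth and nonconvex, and is seen only through stochastic subgradients $G(x,\xi)$. The geometry is given by a continuously differentiable, $1$-strongly convex kernel $\omega$ on $X$, with Bregman divergence $D(u,x)=\omega(u)-\omega(x)-\la\nabla\omega(x),u-x\ra$. Stochastic Mirror Descent (SMD) is the iteration
\begin{equation}\label{eq:smd}
x_{t+1}=\argmin_{u\in X}\Big\{\la G(x_t,\xi_t),u\ra+r(u)+\frac1{\alpha_t}D(u,x_t)\Big\}.
\end{equation}

Zhang and He \cite[Theorem 3.1]{ZH} analyzed \eqref{eq:smd} when $f$ is \emph{relatively weakly convex} (RWC), meaning that $f+\rho\omega$ is convex. Suppose also that $\E\|G\|_*^2\le L^2$, that $r\ge0$, and that the stepsizes are non-increasing. They showed that, for $\hat\rho>\rho$, a random iterate satisfies
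\begin{equation}\label{eq:ZH}
\E[\Delta_{1/\hat\rho}(x_R)]\le\frac{\hat\rho}{\hat\rho-\rho}\cdot
\frac{T_{1/\hat\rho}(x_0)-T_{\min}+\hat\rho\alpha_0r(x_0)+\frac{\hat\rho L^2}{2}\sum_t\alpha_t^2}{\sum_t\alpha_t}.
\end{equation}
The envelope $T_\lambda$ and the Bregman stationarity measure $\Delta_\lambda$ are recalled in Section~\ref{sec:prelim}. After $N$ suitably chosen steps, the right side is $O(1/\sqrt N)$.

Weak convexity is needed both to prove \eqref{eq:ZH} and to define its left side. It is a real restriction: since $\omega$ is differentiable, one concave kink in $f$ rules it out for every kernel and every $\rho$. For instance, it fails for $(1-\max\{x,0\})^2$, the squared loss of a single ReLU unit. We show that the rate survives without it.

\subsection{Related Works}

The analysis in \cite{ZH} extends the Euclidean theory of Davis and Grimmer \cite{DG} and Davis and Drusvyatskiy \cite{DD}. Davis, Drusvyatskiy and MacPhee \cite{DDM} treated Bregman model-based methods and polynomial kernels. Fatkhullin and He \cite{FH} bounded a forward--backward gap for relatively smooth $f$. Jiang, Bi and Zhang \cite{JBZ} recently extended the bound on $\Delta_\lambda$ to model-based updates and RWC regularizers. Each of these works bounds the curvature of $f$ from below. Li and Pan \cite{LP} showed that the rate is optimal already for Euclidean weakly convex problems with an exact oracle. The exponent in \eqref{eq:ZH} therefore cannot be improved in general, so we turn to its hypotheses.

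A second line of work allows arbitrary Lipschitz objectives and seeks \emph{Goldstein stationary} points, at which some average of nearby gradients is small. Zhang, Lin, Jegelka, Sra and Jadbabaie \cite{ZLJSJ} obtained dimension-free rates by sampling gradients at random points of a segment. Cutkosky, Mehta and Orabona \cite{CMO} obtained the optimal stochastic rate by their online-to-nonconvex conversion (O2NC). See \cite{ZC} for a version with regularized losses and \cite{Kor} for lower bounds. Li, Tsuchiya and Yamanishi \cite{LTY} extended O2NC to composite problems, and Buzaglo and Kornowski \cite{BK} to constrained ones. Zeroth-order methods under polynomial growth appear in \cite{LPSY}.

As far as we know, this second line does not contain the first. Its guarantees are not stated in a general Bregman geometry. Even in Euclidean space, using a Goldstein guarantee as a black box for $\Delta_\lambda\le\eps$ costs order $\eps^{-5/2}$ samples instead of $\eps^{-2}$; see Section~\ref{sec:measures}. Table~\ref{tab} compares the settings.

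\begin{table}[h]
\centering\footnotesize
\caption{Comparison of guarantees}\label{tab}
\begin{tabular}{lccc}
\toprule
 & SMD \cite{ZH,JBZ} & O2NC \cite{CMO,LTY,BK} & Radial SMD (this paper)\\
\midrule
Curvature of $f$ & RWC & unrestricted & unrestricted\\
Continuity of $f$ & Lipschitz or relative & Lipschitz & Lipschitz or relative$^\dagger$\\
Proximity measured by & Bregman divergence & norm & Bregman divergence\\
Stationarity & $\Delta_\lambda$ & Goldstein type & bundle gap $V$\\
Samples for $\Delta_\lambda\le\eps$ if $f$ is RWC & $O(\eps^{-2})$ & --- & $O(\eps^{-2})$\\
\bottomrule
\multicolumn{4}{l}{$^\dagger$Relative continuity costs a logarithmic factor for some kernels.}
\end{tabular}
\end{table}

\subsection{Contribution}

First, we define the \emph{Bregman bundle gap} $V$. For any $f$, a small value of $V(x)$ means that a mirror step from $x$ along an average of nearby subgradients is short. For RWC $f$ it gives $\Delta_{1/(2\rho)}(x)\le8\rho V(x)$.

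Second, we prove that a restarted SMD achieves $\E[V(x_R)]=O(1/\sqrt N)$ with no curvature assumption (Theorem~\ref{thm:main}). In place of weak convexity we ask only that the mean subgradient integrate to $f$ along segments. The sample complexity of \cite{ZH} follows up to an absolute constant, with $T(x_0)-T_{\min}$ as the initial gap. We also obtain a version that needs weak convexity only near the output.

Third, we drop Lipschitz continuity as well (Theorem~\ref{thm:rel}). To our knowledge, this is the first dimension-free rate for relatively continuous objectives with no curvature assumption.

We borrow segment sampling from \cite{ZLJSJ}, the passage from regret to stationarity from \cite{CMO,ZC}, and anchored epochs from \cite{DG}. Keeping $r$ unlinearized follows \cite{DSST,LTY}. Linearization errors and local convexification come from bundle methods \cite{Kiw,HS}; a related convex certificate appears in \cite{LZ}. Our argument adds two devices. Radial averages of the kernel compensate for the lack of a triangle inequality for $D$. A choice between two restart points controls the averaged subgradient and the linearization error simultaneously.

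\subsection{Paper Organization}
Section~\ref{sec:prelim} introduces the function class and the measure. Section~\ref{sec:main} gives the algorithm, the main theorem and its proof. Section~\ref{sec:rel} treats relatively continuous objectives.

\section{The Segment Condition and Bregman Stationarity}\label{sec:prelim}

Throughout, $g(x)=\E_\xi[G(x,\xi)]$ is the mean of the oracle, and $r$ is closed and convex.

\subsection{Functions Satisfying the Segment Condition}

\begin{defn}[Segment condition]
The pair $(f,g)$ satisfies the segment condition if, for all $x,z\in X$, the following integral exists and
\[
f(z)-f(x)=\int_0^1\la g(x+s(z-x)),z-x\ra\,ds .
\]
\end{defn}

This is the ``well-behaved'' condition of \cite{CMO}. We say that $(f,g)$ is \emph{$\rho$-RWC} on $X$ if
\begin{equation}\label{eq:rwc}
f(u)\ge f(w)+\la g(w),u-w\ra-\rho D(u,w)\qquad\text{for all }u,w\in X.
\end{equation}
This says that $f+\rho\omega$ is convex and that $g$ selects subgradients of $f$, as assumed in \cite{ZH}.

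\begin{prop}\label{prop:seg}
Every $\rho$-RWC pair satisfies the segment condition.
\end{prop}
\begin{proof}
Let $w_s=x+s(z-x)$. By \eqref{eq:rwc}, the function $F(s)=(f+\rho\omega)(w_s)$ has the subgradient $\la g(w_s)+\rho\nabla\omega(w_s),z-x\ra$ at every $s\in[0,1]$, including the endpoints. Hence $F$ is convex and Lipschitz, and this subgradient is its derivative almost everywhere. Integrate it and subtract $\rho(\omega(z)-\omega(x))$.
\end{proof}

\paragraph{Examples.}
The condition also holds for the gradient of any differentiable, locally Lipschitz function. It holds for measurable selections of conservative fields, which include Clarke subgradients of locally Lipschitz semialgebraic functions and the output of backpropagation on ReLU networks \cite{BP}.

\subsection{Bregman Moreau Envelope and Radial Kernels}

We use the standard three-point inequality \cite[Lemma 2.1]{ZH}. If $\phi$ is convex, $c>0$, and $x^+$ minimizes $\phi+cD(\cdot,x)$ over $X$, then
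\begin{equation}\label{eq:three}
\phi(u)+cD(u,x)\ge\phi(x^+)+cD(x^+,x)+cD(u,x^+)\qquad\text{for all }u\in X.
\end{equation}
For $\rho$-RWC $f$ and $0<\lambda<1/\rho$, the envelope $T_\lambda(x)=\min_{u\in X}\{T(u)+D(u,x)/\lambda\}$ has a unique minimizer $\hat x=\prox_{\lambda T}(x)$. The measure of \cite{ZH} is
\[
\Delta_\lambda(x)=\lambda^{-2}\big(D(x,\hat x)+D(\hat x,x)\big).
\]
Applying \eqref{eq:three} with $\phi=T+\rho D(\cdot,x)$, $c=1/\lambda-\rho$ and $u=x$ gives
\begin{equation}\label{eq:envgap}
T(x)-T_\lambda(x)\ge(1/\lambda-\rho)\,D(x,\hat x).
\end{equation}

Our algorithm queries the oracle on segments that start at an anchor $x$. The next lemma controls $D$ along them. Define the \emph{radial kernel}
\begin{equation}\label{eq:Psi}
\Psi_x(u)=\int_0^1D\big(x+s(u-x),x\big)\,\frac{ds}{s}.
\end{equation}

\begin{lm}[Radial estimates]\label{lem:radial}
Fix $x,z,u\in X$, and write $d=D(\cdot,x)$ and $w_s=x+s(z-x)$.
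\begin{enumerate}
\item[(a)] For $s\in[0,1]$, we have $d(w_s)\le s\,d(z)$ and $D(z,w_s)\le d(z)$. Also, $\int_0^1D(x,w_s)\,ds\le d(z)$.
\item[(b)] For $s\in[0,1]$, we have $\la\nabla d(w_s),z-u\ra\ge D(u,w_s)-d(u)$.
\item[(c)] $\Psi_x$ is finite, convex and continuously differentiable, and
\begin{equation}\label{eq:key}
\la\nabla\Psi_x(z),z-u\ra\ge\int_0^1D(u,w_s)\,ds-d(u).
\end{equation}
If $D(u,\cdot)$ is convex, then \eqref{eq:key} also holds with $d/2$ in place of $\Psi_x$.
\end{enumerate}
\end{lm}
\begin{proof}
The function $d$ is convex and nonnegative, vanishes at $x$, and has Bregman divergence $D$. Hence $d(w_s)\le s\,d(z)$, and $q(s):=\la\nabla d(w_s),z-x\ra$ is nonnegative with $\int_0^1q=d(z)$. The rest of (a) follows from
\[
D(z,w_s)=d(z)-d(w_s)-(1-s)q(s),\qquad D(x,w_s)=s\,q(s)-d(w_s).
\]
Part (b) follows from $\la\nabla d(w_s),z-u\ra=(1-s)q(s)+d(w_s)+D(u,w_s)-d(u)$.

The integrand in \eqref{eq:Psi} is convex in $u$ and lies in $[0,d(u)]$. Its gradient $\nabla d(x+s(u-x))$ is jointly continuous in $(s,u)$. Thus $\nabla\Psi_x(z)=\int_0^1\nabla d(w_s)\,ds$, and \eqref{eq:key} is the integral of (b). If $D(u,\cdot)$ is convex, the right side of \eqref{eq:key} is at most $\frac12(D(u,z)-d(u))$. By (b) at $s=1$, this is at most $\frac12\la\nabla d(z),z-u\ra$.
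\end{proof}

\subsection{Stationarity Measures}\label{sec:measures}

A \emph{witness} is a random point $w\in X$ such that $f(w)$, $\la g(w),u-w\ra$ and $D(u,w)$ are integrable for every $u\in X$. We write $\bar g=\E[g(w)]$. Only the component of $\bar g$ parallel to $X$ is used, and that component exists for every witness.

\begin{defn}[Bregman bundle gap]
Let $0<\kappa<\gamma$. For $x\in X$ and a witness $w$, put
\begin{align*}
\Gamma(x,w)&=\sup_{u\in X}\big\{\la\bar g,x-u\ra+r(x)-r(u)+\kappa\,\E D(u,w)-\gamma D(u,x)\big\},\\
e(x,w)&=f(x)-\E\big[f(w)+\la g(w),x-w\ra\big].
\end{align*}
The bundle gap is $V_{\kappa,\gamma}(x)=\inf_w\big\{\Gamma(x,w)+\max\{e(x,w),0\}\big\}$.
\end{defn}

The term $\Gamma$ measures both the averaged subgradient and the spread of the witness. The term $e$ is the error at $x$ of the averaged linearization. The parameters $\kappa$ and $\gamma$ set the scale at which $f$ is examined, and need not be related to $f$.

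\begin{prop}\label{prop:V}
Let $x\in X$ and $V=V_{\kappa,\gamma}$.
\begin{enumerate}
\item[(a)] Every witness has $\Gamma(x,w)\ge0$. If $V(x)<v$, then some witness satisfies
\[
\E D(x,w)\le v/\kappa\qquad\text{and}\qquad D(x,x^+)+D(x^+,x)\le v/\gamma,
\]
where $x^+=\argmin_{u\in X}\{\la\bar g,u\ra+r(u)+2\gamma D(u,x)\}$.
\item[(b)] If $(f,g)$ is $\rho$-RWC and $\rho\le\kappa<\gamma<\hat\rho$, then
\[
T(x)-T_{1/\gamma}(x)\le V(x)\qquad\text{and}\qquad \Delta_{1/\hat\rho}(x)\le\frac{\hat\rho^2}{\hat\rho-\gamma}\,V(x).
\]
\item[(c)] If, in addition, $f$ is differentiable and $g=\nabla f$, then $V(x)\le\frac{\gamma}{\gamma-\rho}\big(T(x)-T_{1/\gamma}(x)\big)$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) The choice $u=x$ gives $\Gamma\ge\kappa\,\E D(x,w)\ge0$. By \eqref{eq:three},
\[
\la\bar g,x-x^+\ra+r(x)-r(x^+)\ge2\gamma\big(D(x^+,x)+D(x,x^+)\big).
\]
The choice $u=x^+$ therefore gives $\Gamma\ge\gamma(D(x^+,x)+D(x,x^+))$.

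(b) Taking expectations in \eqref{eq:rwc} gives $f(x)-f(u)\le e+\la\bar g,x-u\ra+\kappa\,\E D(u,w)$. Hence $T(x)-T(u)-\gamma D(u,x)\le V(x)$ for every $u$, which is the first claim. Take $u=\hat x=\prox_{T/\hat\rho}(x)$ and use \eqref{eq:envgap} to get
\[
V(x)\ge(\hat\rho-\rho)D(x,\hat x)+(\hat\rho-\gamma)D(\hat x,x)\ge(\hat\rho-\gamma)\hat\rho^{-2}\Delta_{1/\hat\rho}(x).
\]

(c) Take the constant witness $w=\prox_{T/\gamma}(x)$. Its optimality condition reads
\[
\la\nabla f(w),w-u\ra+r(w)-r(u)\le\gamma\big(D(u,x)-D(w,x)-D(u,w)\big).
\]
It follows that $\Gamma+e\le T(x)-T_{1/\gamma}(x)$. Finally, $-e\le\rho D(x,w)$ by \eqref{eq:rwc}, and \eqref{eq:envgap} bounds $D(x,w)$.
\end{proof}

Parts (b) and (c) identify $V$ as an extension of the envelope gap beyond the RWC class. Part (a) shows that it still measures stationarity there. Indeed, suppose that $g$ is a bounded selection of the Clarke subdifferential $\partial f$ and that $V(x)=0$. Along a minimizing sequence of witnesses, $w\to x$ in mean square, so $\bar g$ has a limit point $g^*\in\partial f(x)$. Then $x$ minimizes $\la g^*,\cdot\ra+r+\gamma D(\cdot,x)$ over $X$. Thus $0\in\partial f(x)+\partial(r+\delta_X)(x)$, where $\delta_X$ is the indicator function of $X$.

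The term $e$ carries information that Goldstein stationarity lacks. In the Euclidean plane, consider the convex $L$-Lipschitz function
\[
f(x)=\max\{L(|x_1|-\delta),\,-c\,x_2\},\qquad c=\sqrt{\hat\rho L\delta}\le L.
\]
Its gradients at $(\pm2\delta,0)$ average to zero. Yet $\prox_{f/\hat\rho}(0)=(0,c/\hat\rho)$, so $\Delta_{1/\hat\rho}(0)=\hat\rho L\delta$. To force $\Delta_{1/\hat\rho}\le\eps$, a Goldstein guarantee thus needs a radius $\delta$ of order $\eps$, in addition to a residual of order $\sqrt\eps$. The optimal Goldstein complexity \cite{CMO,Kor} is then of order $\delta^{-1}\eps^{-3/2}=\eps^{-5/2}$.

\section{Stationary Convergence of Radial Stochastic Mirror Descent}\label{sec:main}

\subsection{Problem Setting and Assumptions}

\begin{assume}\label{ass}
Problem \eqref{eq:obj} has the following properties.
\begin{enumerate}
\item[(i)] $X$ is closed and convex, and $\omega$ is continuously differentiable and $1$-strongly convex on $X$.
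\item[(ii)] The oracle $G$ is jointly measurable, and $(f,g)$ satisfies the segment condition.
\item[(iii)] $\E\|G(x,\xi)\|_*^2\le L^2$ for all $x\in X$.
\item[(iv)] $r:X\to\RR$ is closed and convex.
\item[(v)] $T_{\min}:=\inf_XT>-\infty$.
\end{enumerate}
\end{assume}

By Proposition~\ref{prop:seg}, the assumptions of \cite[Theorem 3.1]{ZH} imply these. We require neither weak convexity of $f$ nor nonnegativity of $r$.

\subsection{Radial Stochastic Mirror Descent}

Algorithm~\ref{alg} runs $K$ epochs of $n$ steps and draws $N=Kn$ samples. Each sample is taken at a random point between the anchor of the epoch and the current iterate. The statistic $S$ estimates whether the endpoints or the interior points of these segments are the better place to restart. No value of $f$ is ever evaluated. All random draws are independent.

\begin{algorithm}[h]
\caption{Radial SMD}\label{alg}
\begin{algorithmic}
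\STATE Input: $x_0\in X$, $0<\kappa<\gamma$, and integers $K,n\ge1$. Set $\mu=(\gamma-\kappa)/2$.
\FOR{$k=0$ to $K-1$}
\STATE Set $x=z_0=x_k$ and $G_0=0$.
\FOR{$t=1$ to $n$}
\STATE $z_t=\argmin_{u\in X}\big\{\la G_{t-1},u\ra+r(u)+\mu D(u,x)+\kappa\Psi_x(u)+\mu n\,D(u,z_{t-1})\big\}$
\STATE Draw $s_t\sim\mathrm{Unif}[0,1]$. Set $w_t=x+s_t(z_t-x)$ and $G_t=G(w_t,\xi_t)$.
\ENDFOR
\STATE $S=\frac1n\sum_{t=1}^n\big[\la G_t,w_t-x\ra+\frac12(r(z_t)-r(x))\big]$
\STATE Draw $\tau\sim\mathrm{Unif}\{1,\dots,n\}$ and $s'\sim\mathrm{Unif}[0,1]$.
\STATE Set $x_{k+1}=z_\tau$ if $S\le0$, and $x_{k+1}=x+s'(z_\tau-x)$ otherwise.
\ENDFOR
\STATE Output $x_R$, where $R\sim\mathrm{Unif}\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

Apart from convexity and differentiability, the analysis uses $\Psi_x$ only through \eqref{eq:key}. If $D$ is convex in its second argument, we may therefore replace $\Psi_x$ by $D(\cdot,x)/2$. This covers quadratic kernels and the entropy (shifted or restricted so that it is differentiable on $X$). The update is then the ordinary mirror step \eqref{eq:smd}, with stepsize $(\mu n+\mu+\kappa/2)^{-1}$ and direction
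\[
G_{t-1}+(\mu+\kappa/2)\big(\nabla\omega(z_{t-1})-\nabla\omega(x)\big).
\]
For other kernels, the update is a strongly convex problem that uses no further samples, but it may cost more to solve than \eqref{eq:smd}.

\subsection{Convergence Results}

\begin{thm}[Stationary convergence without weak convexity]\label{thm:main}
Under Assumption~\ref{ass}, for all $0<\kappa<\gamma$, the output of Algorithm~\ref{alg} satisfies\footnote{The proof bounds $V_{\kappa,\gamma}$ pointwise by a Borel function. Expectations of $V_{\kappa,\gamma}$ may be read as outer expectations.}
\begin{equation}\label{eq:main}
\E[V_{\kappa,\gamma}(x_R)]\le\frac{2\,(T(x_0)-T_{\min})}{K}+\frac{6L^2}{(\gamma-\kappa)\,n}.
\end{equation}
\end{thm}

With $K=n=\sqrt N$, the rate is $O(1/\sqrt N)$. The bound involves no dimension, diameter, or smoothness constant of $\omega$. On RWC problems it returns the rate in \eqref{eq:ZH}.

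\begin{cor}\label{cor:rwc}
Suppose also that $(f,g)$ is $\rho$-RWC, and let $\hat\rho\ge2\rho>0$. With $\kappa=\hat\rho/2$ and $\gamma=3\hat\rho/4$,
\begin{equation}\label{eq:cor}
\E[\Delta_{1/\hat\rho}(x_R)]\le\frac{8\hat\rho\,(T(x_0)-T_{\min})}{K}+\frac{96L^2}{n}.
\end{equation}
Hence $O(\hat\rho L^2(T(x_0)-T_{\min})/\eps^2)$ samples give $\E[\Delta_{1/\hat\rho}(x_R)]\le\eps$, whenever $0<\eps\le\min\{L^2,\hat\rho(T(x_0)-T_{\min})\}$.
\end{cor}
\begin{proof}
Proposition~\ref{prop:V}(b) gives $\Delta_{1/\hat\rho}\le4\hat\rho V_{\kappa,\gamma}$. Now apply \eqref{eq:main}.
\end{proof}

Weak convexity is used here only to interpret the output, so it is needed only near the output. Fix $\delta>0$ and put $X_x=\{u\in X:\|u-x\|\le\delta\}$. Let $V^\delta_{\kappa,\gamma}(x)$ and $\Delta^\delta_\lambda(x)$ be the two measures with $X_x$ in place of $X$.

\begin{cor}[Local weak convexity]\label{cor:local}
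Under Assumption~\ref{ass}, run epoch $k$ of Algorithm~\ref{alg} over $X_{x_k}$ instead of $X$. Then \eqref{eq:main} holds for $V^\delta_{\kappa,\gamma}$. Let $U$ be any Borel set of points $x$ such that $(f,g)$ is $\rho$-RWC on $X_x$. With the parameters of Corollary~\ref{cor:rwc}, the quantity $\E[\Delta^\delta_{1/\hat\rho}(x_R)\mathbf 1_{\{x_R\in U\}}]$ is at most the right side of \eqref{eq:cor}.
\end{cor}

If $x\in U$ and $\Delta^\delta_{1/\hat\rho}(x)<\hat\rho^2\delta^2$, the added ball constraint is inactive at the proximal point. Corollary~\ref{cor:local} is proved at the end of this section.

\begin{remark}[Optimality]
Consider Euclidean $\rho$-weakly convex, $L$-Lipschitz functions with initial gap at most $H$, in unrestricted dimension. Suppose that $\sqrt\eps\le\min\{L,\sqrt{\rho H}\}/512$ and $H\le(L^2/\rho)\exp(L^2/(200\eps))$. By \cite[Theorem 3.1]{LP}, every randomized first-order method needs $\Omega(\rho L^2H/\eps^2)$ queries to reach $\Delta_{1/(2\rho)}\le\eps$ with probability $1/2$. By Proposition~\ref{prop:V}(b) and Markov's inequality, $\E V_{\rho,3\rho/2}\le\eps/(16\rho)$ achieves this. In that regime, the sample complexity given by Theorem~\ref{thm:main} for $V_{\rho,3\rho/2}$ is therefore optimal up to an absolute constant.
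\end{remark}

Some change to \eqref{eq:smd} is to be expected. With an exact oracle its trajectory is deterministic, and deterministic methods have no dimension-free Goldstein guarantee on Lipschitz functions \cite{JKLSZ}.

\subsection{Convergence Analysis}

The theorem follows from a descent estimate for one epoch.

\begin{lm}\label{lem:epoch}
Suppose that Assumption~\ref{ass}(i)--(iv) holds. Let $x'$ be the anchor produced by one epoch started at a fixed $x\in X$, and let $P=T(x)-\E[T(x')]$. Then
\[
V_{\kappa,\gamma}(x)\le2P+\frac{3L^2}{\mu n}.
\]
\end{lm}

\begin{proof}
Write $d=D(\cdot,x)$, $z=z_\tau$ and $\bar d=\E\,d(z)$. The witness will be $w=w_\tau$, with its law taken over all the randomness of the epoch.

To reuse the argument in Section~\ref{sec:rel}, we denote the divergence in the last term of the update by $D_h$. For now $h=\omega$. Put $Y_0=0$ and
\[
Y_t=\sup_{u\in X}\big\{|\la G_t,z_t-u\ra|-\mu nD_h(u,z_t)\big\}\ge0,\qquad \eta=\frac1n\sum_{t=1}^n\E Y_t .
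\]
Strong convexity and Young's inequality give $Y_t\le\|G_t\|_*^2/(2\mu n)$, so
\begin{equation}\label{eq:eta}
\eta\le\frac{L^2}{2\mu n}.
\end{equation}

\emph{Step 1: a regret bound.} Fix $u\in X$ and let
\[
Q_t=r(z_t)-r(u)+\mu d(z_t)+\kappa\,\E[D(u,w_t)\mid z_t]-(\kappa+\mu)d(u).
\]
The optimality condition for $z_t$ is
\[
\big\la G_{t-1}+\mu\nabla d(z_t)+\kappa\nabla\Psi_x(z_t)+\mu n(\nabla h(z_t)-\nabla h(z_{t-1})),\,z_t-u\big\ra+r(z_t)-r(u)\le0.
\]
By convexity of $d$, inequality \eqref{eq:key} and the three-point identity, it implies
\begin{equation}\label{eq:step}
\la G_{t-1},z_t-u\ra+Q_t\le\mu n\big[D_h(u,z_{t-1})-D_h(u,z_t)-D_h(z_t,z_{t-1})\big].
\end{equation}

We first check integrability. Split $z_t-u=(z_t-z_{t-1})+(z_{t-1}-u)$ in \eqref{eq:step} and use the definition of $Y_{t-1}$ twice. This gives
\[
Q_t+\mu nD_h(u,z_t)\le2Y_{t-1}+2\mu nD_h(u,z_{t-1}).
\]
Since $r$ has an affine minorant, $r+\mu d/2$ is bounded below. By induction on $t$, the variables $D_h(u,z_t)$, $d(z_t)$, $r(z_t)$ and $D(u,w_t)$ are integrable. So is $\la G_t,z_t-u\ra$, whose modulus is at most $Y_t+\mu nD_h(u,z_t)$. This holds for every $u$, including $u=x$. Together with the segment condition, it shows that $w$ is a witness and that the expectations below are finite.

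Since $G_0=0$, we have
\[
\sum_{t=1}^n\la G_t,z_t-u\ra=\sum_{t=1}^n\la G_{t-1},z_t-u\ra+\sum_{t=1}^{n-1}\la G_t,z_t-z_{t+1}\ra+\la G_n,z_n-u\ra .
\]
The last two expressions sum to at most
\[
\sum_{t=1}^nY_t+\mu n\sum_{t=1}^{n-1}D_h(z_{t+1},z_t)+\mu nD_h(u,z_n).
\]
Summing \eqref{eq:step} and using $D_h(u,x)\le d(u)$, we obtain
\[
\frac1n\sum_{t=1}^n\big[\la G_t,z_t-u\ra+Q_t\big]\le\mu d(u)+\frac1n\sum_{t=1}^nY_t.
\]
Take expectations, which replaces $G_t$ by $g(w_t)$. Then take the supremum over the deterministic point $u$. Since $\gamma=\kappa+2\mu$, the result is
\begin{equation}\label{eq:regret}
\Gamma(x,w)+\mu\bar d\le a+\eta,\qquad a:=\E\big[r(x)-r(z)-\la g(w),z-x\ra\big].
\end{equation}

\emph{Step 2: two ways to descend.} Define
\[
\varphi_t(s)=f(x+s(z_t-x))-f(x),\qquad \psi_t(s)=\la g(x+s(z_t-x)),z_t-x\ra .
\]
The segment condition and Fubini's theorem give
\begin{equation}\label{eq:parts}
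\varphi_t(s)=\int_0^s\psi_t,\qquad \int_0^1s\,\psi_t(s)\,ds=\varphi_t(1)-\int_0^1\varphi_t .
\end{equation}
Let
\[
A=\frac1n\sum_{t=1}^n\big[r(x)-r(z_t)-\varphi_t(1)\big],\qquad
B=\frac1n\sum_{t=1}^n\Big[\frac{r(x)-r(z_t)}2-\int_0^1\varphi_t\Big].
\]
Conditionally on the inner loop, moving to $z_\tau$ decreases $T$ by $A$ in expectation. By convexity of $r$, moving to $x+s'(z_\tau-x)$ decreases it by at least $B$ in expectation.

The linearization error of the witness is $e:=e(x,w)=\E[s_\tau\psi_\tau(s_\tau)-\varphi_\tau(s_\tau)]$. Since $s_t$ is uniform and independent of $z_t$, the identities \eqref{eq:parts} yield
\begin{equation}\label{eq:AB}
a=\E A,\qquad a+e=2\,\E B.
\end{equation}

\emph{Step 3: the test nearly selects the better move.} By \eqref{eq:parts},
\[
S-(B-A)=\frac1n\sum_{t=1}^n\Big[\la G_t,w_t-x\ra-\int_0^1s\,\psi_t(s)\,ds\Big],
\]
which is an average of martingale differences. By strong convexity and Lemma~\ref{lem:radial}(a),
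\begin{equation}\label{eq:second}
\E\la G_t,w_t-x\ra^2\le2L^2\,\E D(x,w_t)\le2L^2\,\E\,d(z_t).
\end{equation}
Hence $\E|S-(B-A)|\le\theta:=L\sqrt{2\bar d/n}$. If the test selects the smaller of $A$ and $B$, then $|B-A|\le|S-(B-A)|$. Therefore
\begin{equation}\label{eq:test}
P\ge\E\max\{A,B\}-\E|S-(B-A)|.
\end{equation}
Together with \eqref{eq:AB}, this gives
\begin{equation}\label{eq:both}
a\le P+\theta,\qquad a+e\le2(P+\theta).
\end{equation}

\emph{Step 4: combining the estimates.} If $e\ge0$, then \eqref{eq:regret} and \eqref{eq:both} give $\Gamma+e\le2(P+\theta)+\eta-\mu\bar d$. If $e<0$, we use $\Gamma\ge0$ to get $\Gamma\le2\Gamma\le2(P+\theta+\eta-\mu\bar d)$. In both cases,
\begin{equation}\label{eq:combine}
V_{\kappa,\gamma}(x)\le2P+2\eta+2\theta-\mu\bar d.
\end{equation}
Maximizing over $\bar d\ge0$ gives $2\theta-\mu\bar d\le2L^2/(\mu n)$. With \eqref{eq:eta}, this proves the lemma.
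\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:local}]
Apply Lemma~\ref{lem:epoch} conditionally on $x_k$:
\[
0\le V_{\kappa,\gamma}(x_k)\le2\big(T(x_k)-\E[T(x_{k+1})\mid x_k]\big)+\frac{3L^2}{\mu n}.
\]
Since $T\ge T_{\min}$, induction shows that every $T(x_k)$ is integrable. Taking expectations and averaging over $k$ gives \eqref{eq:main}.

For the corollary, note that Assumption~\ref{ass} is inherited by the closed convex set $X_{x_k}$. The same display therefore holds for $V^\delta_{\kappa,\gamma}$, and it telescopes in the same way. At points $x\in U$, apply Proposition~\ref{prop:V}(b) on $X_x$.
\end{proof}

\section{Extension to Relatively Continuous Objectives}\label{sec:rel}

We now replace the moment bound by the condition of Lu \cite{Lu} that is used in \cite[Section 4]{ZH}.

\begin{defn}[Stochastic relative continuity]
The oracle is $L$-relatively continuous if
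\begin{equation}\label{eq:src}
\E\|G(w,\xi)\|_*^2\cdot\|u-w\|^2\le2L^2D(u,w)\qquad\text{for all }u,w\in X.
\end{equation}
\end{defn}

Condition \eqref{eq:src} bounds $G_t$ by the curvature of $\omega$ at $w_t$. The mirror step, however, is taken at $z_t$, where the curvature may be much smaller. We transport the curvature from $w_t$ to $z_t$ by a second radial average.

Let $s_0=1/(32\sqrt n)$, and let $\sigma=\max\{s,s_0\}$ with $s\sim\mathrm{Unif}[0,1]$. Let $\Lambda>0$ be any constant such that
\begin{equation}\label{eq:Lambda}
\E_\sigma\big[\sigma^{-2}D(x+\sigma(u-x),x)\big]\le\Lambda\,D(u,x)\qquad\text{for all }u,x\in X.
\end{equation}
By Lemma~\ref{lem:radial}(a), the value $\Lambda=\E[1/\sigma]=1+\ln(32\sqrt n)$ is admissible for every kernel. We make three changes to Algorithm~\ref{alg}:
\begin{enumerate}
\item The query point is $w_t=x+\sigma_t(z_t-x)$, where $\sigma_t=\max\{s_t,s_0\}$.
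\item The radial kernel is $\Psi_x(u)=\E_\sigma[\sigma^{-1}D(x+\sigma(u-x),x)]$.
\item The last term of the update is $\mu nD_h(u,z_{t-1})$, where $D_h$ is the Bregman divergence of the convex function $h(u)=\Lambda^{-1}\E_\sigma[\sigma^{-2}D(x+\sigma(u-x),x)]$.
\end{enumerate}
The formula for $S$ and the restart rule are unchanged. In particular, $s'$ remains uniform on $[0,1]$.

\begin{thm}\label{thm:rel}
Suppose that Assumption~\ref{ass} holds with \eqref{eq:src} in place of (iii). For all $0<\kappa<\gamma$, the modified algorithm satisfies
\[
\E[V_{\kappa,\gamma}(x_R)]\le\frac{2\,(T(x_0)-T_{\min})}{K}+\frac{2(\Lambda+4)L^2}{(\gamma-\kappa)\,n}.
\]
For suitable $K$ and $n$, this is $O(\sqrt{\log N/N})$ for every kernel. It is $O(1/\sqrt N)$ if \eqref{eq:Lambda} holds with $\Lambda$ independent of $n$.
\end{thm}

\begin{proof}
We keep the notation of the proof of Lemma~\ref{lem:epoch}. We establish \eqref{eq:regret} and \eqref{eq:both} with new values of $\eta$ and $\theta$.

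\emph{The regret bound.} We have $h(x)=0$ and $\nabla h(x)=0$, so $D_h(u,x)=h(u)\le d(u)$ by \eqref{eq:Lambda}. Also $\nabla\Psi_x(z_t)=\E[\nabla d(w_t)\mid z_t]$. By Lemma~\ref{lem:radial}(b),
\[
\la\nabla\Psi_x(z_t),z_t-u\ra\ge\E[D(u,w_t)\mid z_t]-d(u),
\]
which takes the place of \eqref{eq:key}.

Let $v_t=\E[\|G_t\|_*^2\mid z_t]$. Apply \eqref{eq:src} to the points $x+\sigma(u-x)$ and $x+\sigma(z_t-x)$, whose difference is $\sigma(u-z_t)$. This gives
\[
D_h(u,z_t)=\frac1\Lambda\,\E_\sigma\Big[\sigma^{-2}D\big(x+\sigma(u-x),\,x+\sigma(z_t-x)\big)\Big]\ge\frac{v_t\,\|u-z_t\|^2}{2\Lambda L^2}.
\]
In particular $v_t<\infty$, unless $X$ is a single point, in which case there is nothing to prove. If $v_t>0$, Young's inequality gives $Y_t\le\Lambda L^2\|G_t\|_*^2/(2\mu nv_t)$. If $v_t=0$, then $Y_t=0$ almost surely. Thus
\[
\eta\le\frac{\Lambda L^2}{2\mu n}.
\]
These are the only properties of $h$, $\Psi_x$ and the sampling law that were used to derive \eqref{eq:regret}. So \eqref{eq:regret} holds.

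\emph{The effect of truncation.} Let $\beta_t=2L\sqrt{2d(z_t)}$. For $s\le1/2$, apply \eqref{eq:src} with $u=z_t$ and $w=x+s(z_t-x)$, and then Lemma~\ref{lem:radial}(a):
\begin{equation}\label{eq:beta}
\E_\xi\|G(x+s(z_t-x),\xi)\|_*^2\cdot\|z_t-x\|^2\le\frac{2L^2d(z_t)}{(1-s)^2}\le\beta_t^2 .
\end{equation}
Hence $|\psi_t|\le\beta_t$ on $[0,1/2]$. It follows that $\E\int_0^1|\psi_t|\le\E|\psi_t(\sigma_t)|+s_0\E\beta_t<\infty$. So $w$ is again a witness, and $A$ and $B$ are integrable.

We have $\sigma_t=s_t$ except on the event $\{s_t<s_0\}$, which has probability $s_0$ and is independent of $z_t$. On that event,
\[
|\psi_t(\sigma_t)-\psi_t(s_t)|\le2\beta_t,\qquad
|\sigma_t\psi_t(\sigma_t)-s_t\psi_t(s_t)|\le\beta_t,\qquad
|\varphi_t(\sigma_t)-\varphi_t(s_t)|\le\beta_t .
\]
Now $a=\E[r(x)-r(z)-\psi_\tau(\sigma_\tau)]$ and $e=\E[\sigma_\tau\psi_\tau(\sigma_\tau)-\varphi_\tau(\sigma_\tau)]$. Put $b=s_0\,\E\beta_\tau$. By Jensen's inequality, $b\le\frac{\sqrt2}{16}L\sqrt{\bar d/n}$. In place of \eqref{eq:AB} we obtain
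\begin{equation}\label{eq:AB2}
a\le\E A+2b,\qquad a+e\le2\,\E B+4b.
\end{equation}

\emph{The test.} On $\{s_t\ge s_0\}$, use \eqref{eq:src} with $u=x$ and Lemma~\ref{lem:radial}(a), as in \eqref{eq:second}. On $\{s_t<s_0\}$, use \eqref{eq:beta}. Together they give
\[
\E\la G_t,w_t-x\ra^2\le2L^2\,\E\,d(z_t)+s_0^3\,\E\beta_t^2\le3L^2\,\E\,d(z_t).
\]
The mean of $\la G_t,w_t-x\ra$ given the past differs from $\int_0^1s\,\psi_t(s)\,ds$ by at most $s_0\beta_t$. Consequently,
\[
\E|S-(B-A)|\le b+L\sqrt{3\bar d/n}.
\]
Inequality \eqref{eq:test} is unchanged. Combining it with \eqref{eq:AB2} gives \eqref{eq:both} with
\[
\theta=3b+L\sqrt{3\bar d/n}\le2L\sqrt{\bar d/n}.
\]
Then $2\theta-\mu\bar d\le4L^2/(\mu n)$, and \eqref{eq:combine} becomes
\[
V_{\kappa,\gamma}(x)\le2P+\frac{(\Lambda+4)L^2}{\mu n}.
\]
Telescoping over the epochs, as in the proof of Theorem~\ref{thm:main}, completes the proof.
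\end{proof}

For polynomial kernels of the kind used in \cite{DDM,Lu}, there is no logarithmic loss.

\begin{cor}[Polynomial growth]\label{cor:poly}
Let the norm be Euclidean, and let Assumption~\ref{ass}(ii), (iv) and (v) hold. Suppose that $\E\|G(x,\xi)\|^2\le M^2(1+\|x\|^{2p})$ on $X$ for an integer $p\ge1$. Take $\omega(x)=\frac12\|x\|^2+\frac1{2p+2}\|x\|^{2p+2}$. Then, for constants $\Lambda$ and $C_p$ that depend only on $p$,
\[
\E[V_{\kappa,\gamma}(x_R)]\le\frac{2\,(T(x_0)-T_{\min})}{K}+\frac{C_pM^2}{(\gamma-\kappa)\,n}.
\]
\end{cor}
\begin{proof}
The eigenvalues of $\nabla^2\omega(y)$ lie between $1+\|y\|^{2p}$ and $(2p+1)(1+\|y\|^{2p})$. Let $m=\max\{\|x\|,\|u\|\}$. On the segment $[x,u]$ the norm is at most $m$. It is at least $m/2$ on the first or the last quarter of that segment. Taylor's formula with integral remainder gives, with $c_p=4^{-p}/32$,
\[
c_p(1+m^{2p})\|u-x\|^2\le D(u,x)\le(p+1)(1+m^{2p})\|u-x\|^2 .
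\]
The lower bound gives \eqref{eq:src} with $L^2=M^2/(2c_p)$. The two bounds together give $D(x+s(u-x),x)\le\frac{p+1}{c_p}s^2D(u,x)$ for $s\in[0,1]$. Thus \eqref{eq:Lambda} holds with $\Lambda=(p+1)/c_p$, and Theorem~\ref{thm:rel} applies.
\end{proof}

The corollary covers the empirical squared loss of a ReLU network of fixed depth, with $G$ computed by backpropagation on one random example. In general this loss is neither Lipschitz nor RWC. No bound on the weights or on the iterates is assumed.

\begin{remark}[Weakly convex regularizers]
Suppose, as in \cite{JBZ}, that only $r+\rho_r\omega$ is closed and convex for some $\rho_r\ge0$. In the epoch anchored at $x$, use the convex regularizer $r+\rho_rD(\cdot,x)$. The modified objective majorizes $T$ and agrees with it at $x$, so its expected decrease is at most that of $T$. Its bundle gap $V_{\kappa,\gamma}(x)$ equals $V_{\kappa,\gamma+\rho_r}(x)$ for the original problem. Hence the bounds of Theorems~\ref{thm:main} and~\ref{thm:rel} hold for $V_{\kappa,\gamma+\rho_r}$.
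\end{remark}

\section{Conclusion}

Weak convexity is not needed for an $O(1/\sqrt N)$ stationarity rate in Bregman geometry. Radial SMD attains this rate under the segment condition, in a measure that controls Bregman stationarity wherever $f$ is relatively weakly convex. Compared with \eqref{eq:ZH}, the method uses restarts and, for some kernels, a modified subproblem. Its bound has larger constants and uses the gap $T(x_0)-T_{\min}$ rather than $T_{1/\hat\rho}(x_0)-T_{\min}$. We leave open whether ordinary mirror steps suffice for every kernel, and whether the logarithm in Theorem~\ref{thm:rel} can always be removed.

\end{document}
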